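# How Much On-Policy Interaction Is Needed? Optimal Horizon Dependence in Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that queries an expert along its own trajectories can match the expert's return while representing only the expert's value function. For horizon $H$, returns in $[0,1]$ and a value class $\mathcal Q$, Viano et al. (2026) proved this with $\tilde O(H^5\log|\mathcal Q|/\varepsilon^4)$ expert queries, and gave variants that use $\tilde O(H^3\log|\mathcal Q|/\varepsilon^2)$.

We show that $O(H\log(|\mathcal Q|/\delta)/\varepsilon^2)$ queries suffice under the same assumption, and that this is optimal up to a constant. The queries can be collected in $O((\varepsilon^{-2}+H/\varepsilon)\log(|\mathcal Q|/\delta))$ episodes, which is also optimal for large action spaces and constant $\delta$. Even with two actions, $\Omega(\sqrt H)$ episodes are necessary, so the horizon-free rates of behavior cloning do not extend to value-based imitation. Our optimal algorithms enumerate $\mathcal Q$. We also give an oracle-efficient algorithm whose queries and episodes both scale as $\varepsilon^{-2}$ for nonconvex classes.

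## 1 Introduction

The cost of imitation learning (IL) is well understood when the learner can represent the expert's policy. With normalized returns, log-loss behavior cloning needs a number of trajectories that does not grow with the horizon (Foster et al., 2024).

Viano et al. (2026) replaced this assumption by realizability of the expert's *value function*. They showed that offline data is then insufficient, and that their interactive algorithm OVI succeeds. Their bounds carry large powers of $H$. They ask whether horizon-free rates are possible, and whether an efficient algorithm can use $O(\varepsilon^{-2})$ queries and rollouts when the class is nonconvex. We answer both questions and determine the optimal number of queries.

> *Value realizability costs only linearly many expert queries in the horizon. Unlike policy realizability, it does not allow them to be collected in a horizon-free number of episodes.*

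**Linearly many queries suffice (Sections 3.1 and 3.2).** We tilt each candidate value function $Q$ to $Q+\lambda Q^2$ and score it with a temporal-difference estimator. The tilt produces a negative term that cancels the variance of the estimator. This improves the main theorem of Viano et al. from $H^5/\varepsilon^4$ queries to $H/\varepsilon^2$.

**Oracle-efficient learning at rate $\varepsilon^{-2}$ (Section 3.3).** With OVI's linear maximization oracle, we reduce the number of episodes from $H^5/\varepsilon^4$ to $H^3/\varepsilon^2$. A quadratic oracle also saves a factor $H$ in queries.

**The horizon dependence is necessary (Section 4).** We prove a matching lower bound on queries, and a polynomial lower bound on episodes.

| Result | Access to $\mathcal Q$ | Expert queries | Episodes |
|---|---|---|---|
| OVI (Viano et al., Thm. 3.1) | linear oracle | $H^5/\varepsilon^4$ | $H^5/\varepsilon^4$ |
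| OVI+ (Viano et al., Thm. H.1) | linear oracle | $H^3/\varepsilon^2$ | $H^5/\varepsilon^4$ |
| $Q$-OVI (Viano et al., Thm. I.1) | enumeration | $H^3/\varepsilon^2$ | $H^3/\varepsilon^2$ |
| **Theorem 3.1** | enumeration | $H/\varepsilon^2$ | $H^2/\varepsilon^2$ |
| **Theorem 3.2** (mixture output) | enumeration | $H/\varepsilon^2$ | $1/\varepsilon^2+H/\varepsilon$ |
| **Theorem 3.3(a)** | linear oracle | $H^3/\varepsilon^2$ | $H^3/\varepsilon^2$ |
| **Theorem 3.3(b)** | quadratic oracle | $H^2/\varepsilon^2$ | $H^3/\varepsilon^2$ |
| **Lower bounds** (Section 4) | any | $H/\varepsilon^2$ | $1/\varepsilon^2+\sqrt{H\min\{A,H\}}/\varepsilon$ |

*Table 1: Rates for $A$ actions and returns in $[0,1]$. Logarithmic factors, including the log-cardinality of the class, are omitted.*

Appendix A discusses related work and the origin of our tools.

## 2 Problem Setting: Value-Based Imitation Learning

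**Episodic MDPs.** We use the setting of Viano et al. (2026). The state and action spaces are finite, there are $A\ge2$ actions, and the horizon is $H$. The rewards $r_h(x,a)\in[0,1]$ sum to at most $R$ on every feasible trajectory ($R$ is their $Q_{\max}$). Policies are nonstationary and Markov unless stated otherwise, and $J^\pi$ is the expected return of $\pi$. The expert $\pi_E$ may be stochastic and suboptimal. Its action-value function is $Q^E$.

**Interactive IL.** In each *episode*, the learner runs a policy and observes the states but no rewards. At each stage it may make one *query*, which returns a label $b_h\sim\pi_{E,h}(\cdot\mid x_h)$. An algorithm is *$(\varepsilon,\delta)$-correct* if its output satisfies $J^{\pi_E}-J^{\pi_{\rm out}}\le\varepsilon$ with probability at least $1-\delta$. Throughout, $\varepsilon\in(0,R]$ and $\delta\in(0,1)$.

**Assumption 2.1** ($Q^E$-realizability). *The learner is given a finite class $\mathcal Q$ of sequences $Q=(Q_h)_{h\le H}$ of $[0,R]$-valued functions, and $Q^E\in\mathcal Q$.*

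**Notation.** Let $\ell=\log(2|\mathcal Q|/\delta)$ and $g(x,p)=\sum_a p(a\mid x)g(x,a)$. Under $\mathbb E^\pi$, the trajectory $(x_h,a_h)_{h\le H}$ follows $\pi$, and each state carries a conditionally independent label $b_h$. For $g=(g_h)_{h\le H}$, with $g_0=0$, define

$$
\mathcal L_h^\pi(g)=\mathbb E^\pi[g_h(x_h,b_h)-g_h(x_h,a_h)],\qquad
D_h(g)=g_h(x_h,b_h)-g_{h-1}(x_{h-1},a_{h-1}).
$$

Let $\mathcal L^\pi=\sum_h\mathcal L^\pi_h$. Shifting the index gives

$$
\mathcal L^\pi(g)=\mathbb E^\pi\Big[\sum_{h=1}^H D_h(g)-g_H(x_H,a_H)\Big]. \tag{1}
$$

The performance difference lemma (Kakade and Langford, 2002) states that $J^{\pi_E}-J^\pi=\mathcal L^\pi(Q^E)$.

The theorems of Section 3 are stated for general $R$. Their algorithms and proofs assume $R=1$, which is achieved by dividing rewards, values and $\varepsilon$ by $R$.

## 3 Linearly Many Queries Suffice for $Q^E$-Realizable Imitation

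### 3.1 TOVI: Imitation with Tilted Value Functions

**Algorithm design.** Like $Q$-OVI, we keep weights on $\mathcal Q$, act greedily with respect to the weighted average, and increase the weight of functions under which the expert beats the learner. Equation (1) shows that labels are needed only for the temporal differences $D_h$. The noise from sampling few labels is therefore governed by

$$
W^\pi=\sum_{h=1}^H W_h^\pi,\qquad W_h^\pi=\mathbb E^\pi[D_h(Q^E)^2].
$$

For $\pi=\pi_E$, this quantity is $O(1)$. For the learner it can be of order $H$. For example, the expert may take an all-or-nothing gamble at any stage, while the learner keeps postponing it.

To control $W^\pi$, we make the learner slightly risk-seeking. For $\lambda\in[0,1/4]$, define the *tilted* functions

$$
f^Q_h=Q_h+\lambda Q_h^2,\qquad f^E=f^{Q^E}.
$$

**Lemma 3.1** (Tilted performance difference). *Let $R=1$. For every policy $\pi$,*

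$$
J^{\pi_E}-J^\pi\le\mathcal L^\pi(f^E)-\lambda W^\pi+2\lambda .
$$

A bias of $2\lambda$ thus pays for any estimation error up to $\lambda W^\pi$, however large $W^\pi$ is. Algorithm 1 uses this while learning one stage at a time. It carries its weights from each stage to the next, so that $\log|\mathcal Q|$ is paid only once.

**Algorithm 1 (TOVI: Tilted OVI).** Input: $\lambda,\eta,K$. Set $w(Q)=1$ for all $Q\in\mathcal Q$. For $h=1,\dots,H$:

1. For $k=1,\dots,K$:
   - Let $\pi_h^k(x)\in\arg\max_a\sum_Q w(Q)f_h^Q(x,a)$.
   - In a new episode, follow $\pi_{{\rm out},1},\dots,\pi_{{\rm out},h-1}$ and then play $a_h=\pi_h^k(x_h)$.
   - Draw $\xi\sim\mathrm{Bernoulli}(1/H)$, and query $b_h$ only if $\xi=1$.
   - Multiply each $w(Q)$ by $1+\eta G(Q)$, where
$$G(Q)=H\xi\,D_h(f^Q)+f^Q_{h-1}(x_{h-1},a_{h-1})-f^Q_h(x_h,a_h).$$
2. Let $\pi_{{\rm out},h}(\cdot\mid x)$ be the law of $\pi_h^k(x)$ for uniform $k\in[K]$.

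**Theorem 3.1** (Query complexity of TOVI). *Under Assumption 2.1, Algorithm 1 with $\lambda=\varepsilon/(4R)$, $\eta=\lambda/(16H)$ and $K=\lceil2\ell/(\eta\lambda)\rceil$ runs $O(H^2R^2\ell/\varepsilon^2)$ episodes. With probability at least $1-\delta$, it outputs a Markov policy with $J^{\pi_E}-J^{\pi_{\rm out}}\le\varepsilon$ after at most*

$$
2K=O\!\left(\frac{HR^2\log(2|\mathcal Q|/\delta)}{\varepsilon^2}\right)\quad\text{expert queries.}
$$

The assumption and the form of the output are those of Theorem 3.1 of Viano et al. The bound hides no logarithms and does not depend on $A$. Appendix C.4 extends it to infinite classes.

### 3.2 Collecting the Queries in Fewer Episodes

Suppose the output may be a *mixture*, which draws one Markov policy at the start of each episode. Then all stages can be trained together.

**Algorithm 2 (Episodic TOVI).** Input: $\lambda,\eta,K,q$. Set $w(Q)=1$ for all $Q$. For $k=1,\dots,K$:

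1. Run the policy $\pi^k$ given by $\pi_h^k(x)\in\arg\max_a\sum_Qw(Q)f^Q_h(x,a)$.
2. Query the expert at independent uniform stages $h_1,\dots,h_q\in[H]$. A repeated stage reuses its label.
3. Multiply each $w(Q)$ by $1+\eta G(Q)$, where
$$G(Q)=\frac Hq\sum_{i=1}^qD_{h_i}(f^Q)-f^Q_H(x_H,a_H).$$

Output the uniform mixture of $\pi^1,\dots,\pi^K$.

**Theorem 3.2** (Episode complexity of TOVI). *Under Assumption 2.1, Algorithm 2 with $\lambda=\varepsilon/(4R)$, $q=\min\{H,\lceil R/\varepsilon\rceil\}$, $\eta=\lambda q/(34H)$ and $K=\lceil2\ell/(\eta\lambda)\rceil$ is $(\varepsilon,\delta)$-correct. It uses*

$$
O\!\left(\frac{HR^2\ell}{\varepsilon^2}\right)\text{ queries}\qquad\text{and}\qquad
O\!\left(\Big(\frac{R^2}{\varepsilon^2}+\frac{HR}{\varepsilon}\Big)\ell\right)\text{ episodes.}
$$

For $\varepsilon\le R/H$, this is the horizon-free rate $R^2\ell/\varepsilon^2$. Section 4 shows that the second term cannot be removed in general.

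### 3.3 Oracle-Efficient Learning with Nonconvex Classes

A *linear oracle*, as used by OVI and OVI+, returns a member of $\mathcal Q$ that maximizes a given linear combination of values $Q_h(x,a)$. A *quadratic oracle* does the same for polynomials of degree two in the values of $Q_{h-1}$ and $Q_h$. Ties are broken by a fixed rule.

**Algorithm design.** OVI solves a game on sampled states and pays $\varepsilon^{-4}$ for the solution to generalize to new states. We instead add the new state to the sample before solving the game. Generalization then follows from exchangeability.

Set

$$
\beta=\frac{\varepsilon}{16H},\qquad \ell'=\log\frac{7H|\mathcal Q|}{\delta},\qquad m=\Big\lceil\frac{4\ell'}{\beta^2}\Big\rceil,\qquad I=\Big\lceil\frac{2\log A}{\beta^2}\Big\rceil .
$$

Variant (a) takes $\lambda=0$. Variant (b) takes $\lambda=\varepsilon/4$ and $n=\lceil8\ell'/(\lambda\beta)\rceil$. Below, $\hat{\mathbb E}_k$ averages over $k$ fresh episodes that follow the stages learned so far, and $\hat{\mathbb E}_S$ averages over $x$ in a multiset $S$.

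**Algorithm 3 (Leave-one-out OVI).** For $h=1,\dots,H$:

1. Collect the samples that define the target $\tau$:
   - (a) $\tau(Q)=\hat{\mathbb E}_m[Q_h(x_h,b_h)]$;
   - (b) $\tau(Q)=\hat{\mathbb E}_n\big[D_h(f^Q)-\tfrac\lambda2D_h(Q)^2\big]+\hat{\mathbb E}_m\big[f^Q_{h-1}(x_{h-1},a_{h-1})\big]$.
2. For a multiset $S$ of states, listed in a canonical order, define $p_S=\frac1I\sum_{i=1}^Ip^i$. Here $p^1$ is uniform and
$$Q^i\in\arg\max_{Q\in\mathcal Q}\big\{\tau(Q)-\hat{\mathbb E}_Sf_h^Q(x,p^i)\big\},\qquad p^{i+1}(a\mid x)\propto p^i(a\mid x)\,e^{\beta f_h^{Q^i}(x,a)}.$$
3. Collect unlabeled stage-$h$ states $y_1,\dots,y_{2m}$ from fresh episodes, and let $S_t$ be the multiset of the first $t$. Set
$$\pi_{{\rm out},h}(\cdot\mid x)=\frac1m\sum_{t=m+1}^{2m}p_{S_{t-1}+\{x\}}(\cdot\mid x).$$

**Theorem 3.3** (Oracle-efficient rates). *Under Assumption 2.1, both variants of Algorithm 3 are $(\varepsilon,\delta)$-correct, output a Markov policy, and run $O(H^3R^2\ell'/\varepsilon^2)$ episodes.*

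- *Variant (a) uses a linear oracle and $O(H^3R^2\ell'/\varepsilon^2)$ queries.*
- *Variant (b) uses a quadratic oracle and $O(H^2R^2\ell'/\varepsilon^2)$ queries.*

*Sampling one action takes $O(H^2R^2\log(A)/\varepsilon^2)$ oracle calls and polynomial additional time.*

Unlike OVI's output, this policy also calls the oracle when it is deployed.

## 4 Horizon Dependence Is Necessary for $Q^E$-Realizable Imitation

Both lower bounds allow unlimited computation and randomized, history-dependent outputs. In this section $A\ge2$, $0<R\le H$, $\varepsilon\le R/192$ and $\delta\le1/16$. The constant $c>0$ is universal.

**Theorem 4.1** (Lower bound on queries). *Let $H\ge2$ and let $M\ge(HR^2/\varepsilon^2)^2$ be an integer. There is a family of instances with common, known dynamics, all satisfying Assumption 2.1 with one class of size at most $M$, on which any $(\varepsilon,\delta)$-correct algorithm needs a budget of*

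$$
c\,\frac{HR^2\log(M/\delta)}{\varepsilon^2}\quad\text{queries.}
$$

Theorems 3.1 and 3.2 therefore have optimal query complexity once the class is polynomially large. In the construction, the return is a bounded function of a random walk. The expert gains $\varepsilon$ by biasing each step by about $\varepsilon/(R\sqrt H)$, so each label carries information of order $\varepsilon^2/(HR^2)$.

**Theorem 4.2** (Lower bound on episodes). *Let $H\ge16$ and let $M\ge H^4$ be an integer. There is a family of instances with deterministic experts, all satisfying Assumption 2.1 with one class of size at most $M$, on which any $(\varepsilon,\delta)$-correct algorithm needs a budget of*

$$
c\,\frac{R\sqrt{H\min\{A,H\}}\,\log M}{\varepsilon}\quad\text{episodes,}
$$

*even if it queries the expert at every stage.*

For a deterministic expert in a known policy class $\Pi$, by contrast, $O(R\log(|\Pi|/\delta)/\varepsilon)$ trajectories suffice (Foster et al., 2024). In our construction, the learner faces many doors, one of which is a trap. All the labels in an episode point to the same safe door, so together they reveal little about the trap.

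An episode contains at most $H$ queries, so Theorem 4.1 also forces $\Omega(R^2\log(M/\delta)/\varepsilon^2)$ episodes. For polynomially large classes, $A=\Omega(H)$ and constant $\delta$, the minimax number of episodes is therefore

$$
\Theta\!\left(\Big(\frac{R^2}{\varepsilon^2}+\frac{HR}{\varepsilon}\Big)\log|\mathcal Q|\right).
$$

## 5 Conclusion

Under expert-value realizability, the optimal number of expert queries is linear in the horizon, and no horizon-free bound on episodes holds at all accuracies. Three gaps remain:

- Our oracle-efficient algorithms do not attain the optimal power of $H$.
- Our optimal episode bound uses a mixture output.
- The episode bounds need not match when $A\ll H$ and $\varepsilon\gg R/H$.

## Appendix A: Additional Related Work

**Value-based imitation.** The closest work is Viano et al. (2026), which builds on the moment-matching view of Swamy et al. (2021) and the stagewise training of Ross and Bagnell (2010). Besides the results in Table 1, it contains a discounted version of $Q$-OVI (Theorem I.2). With $H=R=1/(1-\gamma)$, that bound corresponds to $H^2R^2\log|\mathcal Q|/\varepsilon^2$ queries for expected suboptimality $\varepsilon$. Step 2 of Algorithm 3 is OVI's inner loop, with the expert term estimated separately as in OVI+.

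Responding greedily to multiplicative weights over rewards goes back to Syed and Schapire (2007). For $H=1$, Joshi et al. (2026) prove the rate $\log(|\mathcal Q|/\delta)/\varepsilon^2$, and Chakraborty and Ma (2026) match it for polynomially large classes. Theorem 4.1 adds the factor $H$. Li and Zhang (2024) study per-state query costs under policy realizability.

**Variance arguments.** Our weight update is the Prod rule of Cesa-Bianchi et al. (2007). Telescoping squared values is the law-of-total-variance argument of reinforcement learning (Azar et al., 2013), which Foster et al. (2024) use along expert trajectories. Our new step is to put the squared value into the learner's objective, which controls the variance along the learner's trajectories.

**Oracle-efficient learning.** Including the test point in a symmetric computation is the leave-one-out method of Haussler et al. (1994). The forward and reverse martingale argument in Appendix C.5 is due to Aden-Ali et al. (2023). For binary classes, Buzaglo and Hazan (2026) obtain oracle-efficient $\tilde O(\sqrt T)$ regret with i.i.d. contexts, and Okoroafor (2026) gives a high-probability version. Our argument is different and applies to real-valued classes with any number of actions.

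## Appendix B: Technical Tools

We use two standard facts (Cesa-Bianchi and Lugosi, 2006).

- **Hoeffding–Azuma.** If $X_1,\dots,X_k$ are martingale differences, each in a predictable interval of length $2$, then $\Pr[\max_{t\le k}\sum_{i\le t}X_i\ge u]\le e^{-u^2/(2k)}$ for $u>0$.
- **Exponential weights.** With $A$ actions, gains in $[0,2]$ and step size $\beta$, the regret over $I$ rounds is at most $\log(A)/\beta+\beta I/2$.

**Lemma B.1** (Second-order bound). *Let $(G_t(Q))_{t\le T,\,Q\in\mathcal Q}$ be adapted to a filtration, with $|\eta G_t(Q)|\le1/2$. Let $w_t(Q)=\prod_{s<t}(1+\eta G_s(Q))$, and suppose that $\sum_Qw_t(Q)\,\mathbb E_{t-1}G_t(Q)\le0$ for all $t$. Then, with probability at least $1-\delta/2$,*

$$
\sum_t\mathbb E_{t-1}G_t(Q^E)\le\frac{2\ell}\eta+2\eta\sum_t\mathbb E_{t-1}[G_t(Q^E)^2].
$$

**Proof.** The total weight is a positive supermartingale, so $\mathbb E\,w_{T+1}(Q^E)\le|\mathcal Q|$.

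Write $G_t=G_t(Q^E)$, $z_t=\eta\mathbb E_{t-1}G_t-2\eta^2\mathbb E_{t-1}G_t^2$ and $Z=\sum_tz_t$. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence $\mathbb E_{t-1}(1+\eta G_t)^{-1}\le e^{-z_t}$, and iterating gives $\mathbb E[e^Z/w_{T+1}(Q^E)]\le1$.

By Cauchy–Schwarz, $\mathbb Ee^{Z/2}\le\sqrt{|\mathcal Q|}$. Markov's inequality gives $\Pr[Z>2\ell]\le\delta/2$. ∎

## Appendix C: Proofs from Section 3

Here $R=1$ and $\lambda\le1/4$. For any $Q$, write $v_h=Q_h(x_h,a_h)$ and $v_0=0$. Then $|D_h(Q)|\le1$, and expanding the square gives

$$
D_h(f^Q)=(1+2\lambda v_{h-1})D_h(Q)+\lambda D_h(Q)^2. \tag{2}
$$

The map $u\mapsto u+\lambda u^2$ is 2-Lipschitz on $[0,1]$ and takes values in $[0,3/2]$. Thus

$$
0\le f^Q\le\tfrac32,\qquad|D_h(f^Q)|\le2|D_h(Q)|. \tag{3}
$$

We abbreviate $D_h=D_h(Q^E)$ and $r_h=r_h(x_h,a_h)$.

### C.1 Proof of Lemma 3.1 (Tilted Performance Difference)

Take $Q=Q^E$, and let $\mathcal G_h$ be generated by $(x_i,a_i,b_i)_{i\le h}$. The Bellman equation for $Q^E$ gives

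$$
\mathbb E^\pi[D_h\mid\mathcal G_{h-1}]=-r_{h-1}\quad(h\ge2),\qquad v_H=r_H. \tag{4}
$$

Apply (1) to $g=(Q^E)^2$, for which $D_h(g)=D_h^2+2v_{h-1}D_h$. By (4),

$$
\mathcal L^\pi\big((Q^E)^2\big)=W^\pi-\mathbb E^\pi\Big[2\sum_{h<H}v_hr_h+r_H^2\Big]\ge W^\pi-2.
$$

The inequality uses $v_h\le1$, $r_h\ge0$ and $\sum_hr_h\le1$. By linearity and the performance difference lemma, $\mathcal L^\pi(f^E)\ge J^{\pi_E}-J^\pi+\lambda(W^\pi-2)$. ∎

### C.2 Proof of Theorem 3.1 (Query Complexity of TOVI)

Index the $HK$ episodes by $t=(h,k)$, and write $\pi=\pi_{\rm out}$. Given the earlier episodes, $(x_{h-1},a_{h-1},x_h,b_h)$ has the same law as under $\pi$, because the first $h-1$ decision rules are already fixed.

**Controlling the mean.** Since $\mathbb E[H\xi]=1$,

$$
\mathbb E_{t-1}G_t(Q)=\mathbb E^\pi\big[f_h^Q(x_h,b_h)-f_h^Q(x_h,\pi_h^k(x_h))\big].
$$

The $w_t$-weighted sum of these means is nonpositive, because $\pi_h^k$ is greedy. Their sum over all $t$ is $K\mathcal L^\pi(f^Q)$. By (3), $|G_t(Q)|\le3H$, so $|\eta G_t(Q)|\le1/2$. Thus Lemma B.1 applies.

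**Controlling the second moment.** By (3), $G_t(Q^E)^2\le8H^2\xi D_h^2+9/2$. Hence

$$
\sum_t\mathbb E_{t-1}[G_t(Q^E)^2]\le KH\big(8W^\pi+\tfrac92\big).
$$

**Combining the bounds.** By Lemma B.1, with probability at least $1-\delta/2$,

$$
\mathcal L^\pi(f^E)\le\frac{2\ell}{\eta K}+16\eta HW^\pi+9\eta H\le\lambda W^\pi+2\lambda.
$$

Lemma 3.1 holds for every policy, and in particular for the realized output. It gives $J^{\pi_E}-J^\pi\le4\lambda=\varepsilon$.

The number of queries is binomial with mean $K\ge3\ell$. By the Chernoff bound, it exceeds $2K$ with probability at most $e^{-K/3}\le\delta/2$. Finally, $K=\lceil512H\ell/\varepsilon^2\rceil$. ∎

### C.3 Proof of Theorem 3.2 (Episode Complexity of TOVI)

By (1), $\mathbb E_{k-1}G_k(Q)=\mathcal L^{\pi^k}(f^Q)$. The weighted sum of these means is nonpositive because $\pi^k$ is greedy. Also $|G_k(Q)|\le3H$ and $\lambda q\le1/2$, so Lemma B.1 applies.

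**Controlling the second moment.** Fix $k$, condition on the earlier episodes, and let $W=W^{\pi^k}$. Given the fully labeled trajectory, $G_k(Q^E)$ has mean

$$
\Sigma=\sum_hD_h(f^E)-f^E_H(x_H,a_H),
$$

and by (3) its variance is at most $(4H/q)\sum_hD_h^2$.

By (2) and (4), $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$
\begin{aligned}
\Sigma_1&=\sum_{h\ge2}(1+2\lambda v_{h-1})(D_h+r_{h-1}),\\
\Sigma_2&=\lambda\sum_hD_h^2,\\
\Sigma_3&=D_1-\sum_{h<H}(1+2\lambda v_h)r_h-(1+\lambda r_H)r_H.
\end{aligned}
$$

The summands of $\Sigma_1$ are martingale differences by (4). Conditional centering does not increase second moments, so $\mathbb E\Sigma_1^2\le4W$. Since $\sum_hD_h^2\le H$, we have $\mathbb E\Sigma_2^2\le\lambda^2HW$. Reward normalization gives $|\Sigma_3|\le2$.

Using $q\le H$ and $3\lambda^2q\le1$,

$$
\mathbb E_{k-1}[G_k(Q^E)^2]\le3(4W+\lambda^2HW+4)+\frac{4H}qW\le\frac Hq(17W+12).
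$$

**Combining the bounds.** By Lemma B.1, with probability at least $1-\delta/2$,

$$
\frac1K\sum_k\big(\mathcal L^{\pi^k}(f^E)-\lambda W^{\pi^k}\big)\le\frac{2\ell}{\eta K}+\frac{12}{17}\lambda\le2\lambda.
$$

Averaging Lemma 3.1 over $k$ bounds the suboptimality of the mixture by $4\lambda=\varepsilon$. The algorithm runs $K=O(H\ell/(q\varepsilon^2))$ episodes and makes at most $qK$ queries. ∎

### C.4 Infinite Classes

Run Algorithm 1 or 2 on a finite sup-norm $\zeta$-cover $\mathcal C$ of $\mathcal Q$ with values in $[0,1]$, and define $\ell$ using $|\mathcal C|$. Let $Q^\circ\in\mathcal C$ be within $\zeta$ of $Q^E$. Define $G_t(Q^E)$ and $w_t(Q^E)$ by the same formulas as before. Then

$$
\sum_t|G_t(Q^\circ)-G_t(Q^E)|\le12HK\zeta,
$$

where for Algorithm 1 we use the event that there are at most $2K$ queries.

In the proof of Lemma B.1, use $\mathbb E\,w_{T+1}(Q^\circ)\le|\mathcal C|$ in the Cauchy–Schwarz step. With probability at least $1-\delta/2$, this gives

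$$
Z\le2\ell+\log\frac{w_{T+1}(Q^E)}{w_{T+1}(Q^\circ)}.
$$

The last term is at most $24\eta HK\zeta$, since $\log(1+y)$ is 2-Lipschitz for $y\ge-1/2$. The suboptimality therefore grows by at most $24H\zeta$. With $\zeta=\varepsilon/(24H)$, both theorems hold with accuracy $2\varepsilon$ and $|\mathcal C|$ in place of $|\mathcal Q|$.

A product of stagewise covers is a cover. In terms of the largest stagewise log-covering number, which Viano et al. use in their appendix, the query bound thus scales at worst as $H^2$, against their $H^3$.

### C.5 Proof of Theorem 3.3 (Oracle-Efficient Rates)

Fix $h$ and condition on the earlier stages. Write $\pi=\pi_{\rm out}$ and $\mu(Q)=\mathbb E^\pi f_h^Q(x_h,b_h)$. Each one-sided deviation bound below fails with probability at most $e^{-\ell'}$. For the Hoeffding–Azuma bounds, this follows by taking $k\le2m$ and $u=m\beta$.

**Controlling the target.** We claim that, outside $2|\mathcal Q|+2$ such failure events,

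$$
\tau(Q)\le\mu(Q)+2\beta\ \text{ for all }Q,\qquad\tau(Q^E)\ge\mu(Q^E)-\lambda W_h^\pi-2\beta. \tag{5}
$$

In variant (a), this is Hoeffding's inequality.

In variant (b), fix $Q$, and let $Y=D_h(f^Q)-\frac\lambda2D_h(Q)^2$ and $\sigma^2=\mathbb E^\pi D_h(Q)^2$. By (2), $|Y|\le2|D_h(Q)|\le2$. Take $s=\lambda/8$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb Ee^{\pm sY}\le\exp(\pm s\,\mathbb EY+4s^2\sigma^2).
$$

Markov's inequality then yields, for either sign,

$$
\pm(\hat{\mathbb E}_nY-\mathbb EY)\le4s\sigma^2+\frac{\ell'}{sn}\le\frac\lambda2\sigma^2+\beta.
$$

The second average in $\tau(Q)$ deviates by at most $\beta$, by Hoeffding's inequality. Since $\mathbb E\tau(Q)=\mu(Q)-\frac\lambda2\sigma^2$, claim (5) follows. From now on, condition also on $\tau$.

**Solving the empirical game.** At every state, the average regret of $p^1,\dots,p^I$ is at most $\beta$. As $Q^i$ is a maximizer and $Q^E\in\mathcal Q$, every multiset $S$ satisfies

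$$
\begin{aligned}
\tau(Q^E)-\hat{\mathbb E}_Sf_h^E(x,p_S)
&\le\frac1I\sum_i\big(\tau(Q^i)-\hat{\mathbb E}_Sf_h^{Q^i}(x,p^i)\big)\\
&\le\beta+\max_Q\big(\tau(Q)-\hat{\mathbb E}_Sf_h^Q(x,\pi_{E,h})\big).
\end{aligned}
$$

Outside $|\mathcal Q|$ further failure events, the maximal Hoeffding–Azuma inequality gives $\hat{\mathbb E}_{S_t}f_h^Q(x,\pi_{E,h})\ge\mu(Q)-\beta$ for all $Q$ and all $m<t\le2m$. Together with (5), this shows that

$$
\hat{\mathbb E}_{S_t}f_h^E(x,p_{S_t})\ge\mu(Q^E)-\lambda W_h^\pi-6\beta. \tag{6}
$$

**Generalizing to a new state.** Let $Z_t=f_h^E(y_t,p_{S_t})$, and let $\bar Z$ be its average over $m<t\le2m$.

The $\sigma$-fields $\mathcal B_t=\sigma(S_t,y_{t+1},\dots,y_{2m})$ increase as $t$ decreases, and $Z_t$ is $\mathcal B_{t-1}$-measurable. Given $\mathcal B_t$, the state $y_t$ is uniform on $S_t$, and $p_{S_t}$ is fixed. Hence $\mathbb E[Z_t\mid\mathcal B_t]$ is the left side of (6). Hoeffding–Azuma in reverse time gives

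$$
\bar Z\ge\mu(Q^E)-\lambda W_h^\pi-7\beta.
$$

In forward time, the average of $\mathbb E[Z_t\mid y_1,\dots,y_{t-1}]$ equals $\mathbb E^\pi f_h^E(x_h,a_h)$, by the definition of $\pi_{{\rm out},h}$. A second application of Hoeffding–Azuma gives $\mathbb E^\pi f_h^E(x_h,a_h)\ge\bar Z-\beta$. Therefore

$$
\mathcal L_h^\pi(f^E)\le\lambda W_h^\pi+8\beta.
$$

**Combining the bounds.** There are at most $3|\mathcal Q|+4\le7|\mathcal Q|$ failure events per stage, so their total probability is at most $\delta$. Summing over $h$ and applying Lemma 3.1 gives $J^{\pi_E}-J^\pi\le8H\beta+2\lambda\le\varepsilon$.

Per stage, variant (a) uses $m$ queries and $3m$ episodes, and variant (b) uses $n$ queries and $n+3m$ episodes. Here $m=O(H^2\ell'/\varepsilon^2)$ and $n=O(H\ell'/\varepsilon^2)$. To sample an action at $x$, draw $t$ uniformly and run the $I$ iterations on $S_{t-1}+\{x\}$. The rules $p^i$ need only be stored on these at most $2m$ states. ∎

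## Appendix D: Proofs from Section 4

Both constructions are games of at most $T=\lfloor H/2\rfloor$ moves with a final payoff $\Phi\in[0,1]$. When the game ends, the state freezes the data on which the payoff is evaluated, and the expert plays a fixed action from then on.

The reward is $R\Phi/(3T)\le1$ at each of the stages $T+1,\dots,2T$, and zero at all other stages. The return is therefore $R\Phi/3$. States are layered by stage, and a state at the wrong stage pays nothing and leads to a zero-reward absorbing state.

### D.1 Proof of Theorem 4.1 (Lower Bound on Queries)

**Construction.** Let $\alpha=3\varepsilon/R$, $\omega=1/\sqrt T$ and $\gamma=32\alpha/\sqrt T$, so that $\gamma\sqrt T\le1/2$.

At each stage $h\le T$, a fresh uniform vector $z_h\in\{\pm1\}^M$ is revealed, and the player picks $a_h\in\{\pm1\}$. Any further actions duplicate $+1$. The state is the whole history. In instance $j\in[M]$, the payoff is

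$$
\Phi_j=\frac12+\frac12\sin\Big(\omega\sum_{h\le T}a_hz_{h,j}\Big).
$$

The expert plays $z_{h,j}$ with probability $(1+\gamma)/2$, and $-z_{h,j}$ otherwise. The class $\mathcal Q$ consists of the $M$ expert value functions.

**The expert's payoff.** Under the expert, the mean of the sine is $\operatorname{Im}(\cos\omega+i\gamma\sin\omega)^T$. This power has modulus at least $(1-\omega^2/2)^T\ge1/2$, and argument $\psi=T\arctan(\gamma\tan\omega)$.

We have $\omega\le\tan\omega\le2\omega$, and $y/2\le\arctan y\le y$ on $[0,1]$. Hence $\gamma\sqrt T/2\le\psi\le1$. Since $\sin\psi\ge\psi/2$, the expert's expected payoff is at least

$$
\frac12+\frac{\gamma\sqrt T}{16}=\frac12+2\alpha.
$$

Call a policy *good for $j$* if its expected payoff $\Phi_j$ is at least $1/2+\alpha$. In instance $j$, a correct algorithm outputs such a policy with probability at least $1-\delta$.

**A policy is good for few instances.** Fix any policy, and let $Y=(a_hz_{h,j})_{h,j}\in\{\pm1\}^{T\times M}$. The event $Y=y$ forces $z_h=\pm y_h$ for every $h$, so it has probability at most $2^{T-TM}$. Thus $Y$ has entropy at least $(TM-T)\log2$. By subadditivity of entropy,

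$$
\sum_{j=1}^M\mathrm{KL}\big(\text{law of }Y_{\cdot,j}\,\big\|\,\text{uniform}\big)\le T\log2.
$$

A uniform column has expected payoff $1/2$. By Pinsker's inequality, each $j$ for which the policy is good contributes at least $2\alpha^2$ to this sum. There are therefore at most $T/\alpha^2\le\sqrt M$ such $j$.

**Change of measure.** Suppose the algorithm makes at most $n$ queries. Let $P_j$ be the law of its run in instance $j$, and let $P_0$ be the law when labels during the game are uniform signs. By the previous step, there is a $j$ for which the event $\mathcal E$ that the output is good for $j$ has $P_0(\mathcal E)\le M^{-1/2}$. On the other hand, $P_j(\mathcal E)\ge1-\delta$.

The two laws differ only in the labels. Each query contributes at most $\gamma^2$ to the KL divergence in either direction. Data processing gives $\mathrm{KL}(P\|P')\ge P(\mathcal F)\log(1/P'(\mathcal F))-\log2$ for any event $\mathcal F$. Applying this to $\mathcal E$ and to its complement,

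$$
\begin{aligned}
2n\gamma^2&\ge\mathrm{KL}(P_j\|P_0)+\mathrm{KL}(P_0\|P_j)\\
&\ge\frac{15}{32}\log M+\frac12\log\frac1\delta-2\log2\ \ge\ \frac14\log\frac M\delta.
\end{aligned}
$$

The last step uses $M\ge192^4$. Substituting $\gamma^2=96^2\varepsilon^2/(TR^2)$ and $T\ge H/3$ proves the theorem. ∎

### D.2 Proof of Theorem 4.2 (Lower Bound on Episodes)

**Construction.** Set

$$
s=\min\{A-1,\lfloor T/2\rfloor\},\quad B=\big\lfloor\sqrt{T/(2s)}\big\rfloor,\quad N=sB,\quad\rho=\frac B{2T},\quad p=\frac{96\varepsilon}R.
$$

Then $2\le N\le H/4$, $N\rho\le1/4$ and $N=\Omega(\sqrt{H\min\{A,H\}})$.

There are $N$ doors, split into $B$ blocks of size $s$. An instance is a pair $(j,\kappa)$, where $j\in[M]$ and $\kappa:[N]^M\to[N]$ satisfies $\kappa(z)\ne z_j$ for all $z$. In context $z$, door $z_j$ is the *trap* and door $\kappa(z)$ is the *exit*.

With probability $1-p$, the episode starts in the zero-reward absorbing state. (Making the hard states rare is a standard device; see Rajaraman et al., 2020.) Otherwise, a context $z\in[N]^M$ is drawn uniformly and the game starts with no door open.

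At stage $h$, the state shows $z$, the set $U$ of open doors, and a fresh uniformly random block. The first $s$ actions open the doors of this block, and all other actions pass. Let $U'$ be the resulting set of open doors. If $\kappa(z)\in U'$ or $h=T$, the state freezes at $(z,U',h)$, with payoff

$$
\Phi_j(z,U',h)=\mathbb 1\{z_j\notin U'\}\Big(\rho|U'|+\frac{T-h}{2T}\Big)\le\frac34.
$$

Otherwise the game continues. The expert opens the exit if it is in the current block, and passes if it is not.

**Realizability.** We claim that $Q_h^E(x,a)=\frac R3\Phi_j(z,U',h)$ at every game state. If the action ends the game, this holds by definition. Otherwise, the expert opens the exit at the next stage with probability $1/B$. By backward induction, its expected payoff is

$$
\frac1B\Phi_j\big(z,U'\cup\{\kappa(z)\},h+1\big)+\Big(1-\frac1B\Big)\Phi_j(z,U',h+1)=\Phi_j(z,U',h).
$$

The equality uses $\kappa(z)\ne z_j$ and $\rho/B=1/(2T)$. This proves the claim.

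The values of frozen states also depend only on $j$. So $Q^E$ does not depend on $\kappa$, and one class of $M$ functions realizes every instance. The same calculation with $h=0$ and $U'=\emptyset$ shows that the expert's expected payoff in the game is $1/2$.

**Many hypotheses survive training.** Draw $j$ uniformly, and then draw each $\kappa(z)$ independently and uniformly from $[N]\setminus\{z_j\}$. Suppose the algorithm runs $n\le N\log(M)/(4p)$ episodes.

The transitions and labels of an episode depend on the instance only through the exit of its context. Let $\mathcal D$ record the training contexts and their exits, and let $d$ be the number of distinct contexts. Given $\mathcal D$, the output policy is independent of $(j,\kappa)$.

Let $\mathcal J$ be the set of $i\in[M]$ such that $z_i\ne\kappa(z)$ for all recorded $z$. Given the contexts, the recorded exits have likelihood $(N-1)^{-d}\,\mathbb 1\{j\in\mathcal J\}$. Therefore $j$ is uniform on $\mathcal J$ given $\mathcal D$.

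Each of the at most $N^d$ possible exit assignments has probability $|\mathcal J|(N-1)^{-d}/M$. Moreover, $d$ is at most a $\mathrm{Binomial}(n,p)$ variable. It follows that

$$
\mathbb E\frac1{|\mathcal J|}\le\frac1M\,\mathbb E\Big(\frac N{N-1}\Big)^d\le\frac1M\Big(1+\frac p{N-1}\Big)^n\le\frac{e^{2pn/N}}M\le\frac1{\sqrt M}. \tag{7}
$$

**A new trap is nearly uniform.** Draw a test context $z$. It was seen in training with probability at most $np/N^M\le1/64$.

Let $\Delta$ be the total variation distance between the empirical distribution of $(z_i)_{i\in\mathcal J}$ and the uniform distribution on $[N]$. Given $\mathcal D$, each empirical frequency has mean $1/N$ and variance at most $1/(N|\mathcal J|)$. By Jensen's inequality and (7),

$$
\mathbb E\Delta\le\frac12\sqrt{N/\sqrt M}\le\frac1{16}.
$$

Given $\mathcal D$, the output policy and an unseen $z$, the pair (trap, exit) is within total variation $\Delta$ of a uniform ordered pair of distinct doors.

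**The payoff against a uniform pair.** Fix the offered blocks and the policy's random choices. Run the policy for $T$ stages as if there were no exit, and list the doors in the order in which it first opens them. The real game follows this run until the exit is opened.

Condition on the unordered pair. If neither of its doors is listed, the payoff is at most $N\rho\le1/4$. Otherwise, the first listed door of the pair is the trap with probability $1/2$, in which case the payoff is zero. In both cases the expected payoff is at most $3/8$.

**Combining the bounds.** Let $X\ge0$ be the output policy's expected payoff in the game of the drawn instance. The previous two steps give

$$
\mathbb EX\le\frac38+\frac34\cdot\frac1{16}+\frac1{64}=\frac7{16}.
$$

The suboptimality equals $\frac{Rp}3(\frac12-X)$, which is at most $\varepsilon$ only if $X\ge15/32$. By Markov's inequality, this has probability at most $14/15<1-\delta$. So the algorithm fails to be $(\varepsilon,\delta)$-correct on some instance.

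A correct algorithm therefore needs more than $N\log(M)/(4p)=NR\log(M)/(384\varepsilon)$ episodes. ∎
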